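\documentclass{amsart}
\usepackage{amsfonts,amssymb}
\usepackage[T1]{fontenc}

\newtheorem{definition}{Definition}[section]
\newtheorem{prop}[definition]{Proposition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}
\newtheorem{example}[definition]{Example}
\newcommand{\br}{\mathbb{R}}

\begin{document}

\title[Stable recovery of the cluster tree]{Gromov--Hausdorff stable hierarchical clustering methods that recover the density cluster tree.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Single linkage is stable in the Gromov--Hausdorff sense, but chaining prevents it from recovering the clusters of a density in dimension two or more. We show that this stability is compatible with statistically optimal recovery. For each $\alpha\geq 1$ we define two methods, $ASL(\alpha)$ and $ASL^*(\alpha)$. They use only the distances, run in polynomial time, fix ultrametrics and are $(1+1/\alpha)$-Lipschitz on all finite metric spaces. The first is Hartigan consistent in every dimension $q\geq 2$. The second is Hartigan consistent in every dimension and attains the minimax rate, up to logarithms, for all H\"older exponents $\beta\leq 1$ at once, with no tuning. In contrast, no stable method that only postpones the merges of single linkage is consistent for $q\geq2$.
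\end{abstract}

\maketitle

\begin{footnotesize}
Keywords: Hierarchical clustering, chaining effect, Gromov--Hausdorff stability, Hartigan consistency, continuum percolation, adaptive estimation.

MSC: 62H30, 62G20, 60K35.
\end{footnotesize}

\tableofcontents

\section{Introduction}

A \textit{hierarchical clustering} ($HC$) \textit{method} turns a finite metric space into a dendrogram. Two requirements on such a method have been studied at length. It should be \textit{stable}: close inputs should give close dendrograms. It should also be \textit{consistent}: on a large sample from a density $f$, it should find the connected components of the sets $\{f\geq\lambda\}$, which form the \textit{cluster tree} of $f$.

Carlsson and M\'emoli, see \cite{CM}, proved that single linkage, $SL$, is $1$-Lipschitz for the Gromov--Hausdorff distance. Hartigan had shown in \cite{H} that it is not consistent in dimension greater than one. A chain of sample points crosses the valley between two clusters before either cluster is complete, and only a fraction of each is recovered. See also Penrose \cite{P1}.

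Chaudhuri and Dasgupta, see \cite{CD}, obtained a consistent method by discarding the points with few neighbours, an idea of Wishart \cite{W}. Eldridge, Belkin and Wang \cite{EBW} strengthened the notion of consistency. Wang, Lu and Rinaldo \cite{WLR} found the minimax rates for H\"older densities, and attained them with DBSCAN and a bandwidth chosen from the smoothness, the dimension and the sample size. These methods count points. Replacing one point by many nearby copies changes the counts arbitrarily, while it hardly moves the space in the Gromov--Hausdorff distance.

Rolle and Scoccola, see \cite{RS}, combined consistency with a different kind of stability, for the Gromov--Hausdorff--Prokhorov distance. There, close data sets must carry nearly the same measure, and consistency is obtained by varying the parameters with the sample size. See \cite{CM2} and \cite{BL} for stable constructions with several parameters.

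Mart\'inez-P\'erez, see \cite{M1}, looked for a density-sensitive method whose input is only the metric and one fixed parameter. His methods, $SL(\alpha)$ and $SL^*(\alpha)$, refuse to merge dense blocks across a thin bridge. He observed that the stability of $SL$ is lost, and proved in \cite{M2} that the same happens for a wide class of unchaining conditions. Since the Gromov--Hausdorff distance ignores multiplicities, one may suspect that no stable method can recover the cluster tree.

We prove that one can, and that the statistical price is at most logarithmic. For every $\alpha\geq1$ we define a method, $ASL^*(\alpha)$, with the following properties.
\begin{itemize}
\item It is $(1+1/\alpha)$-Lipschitz along every correspondence between finite metric spaces. It fixes ultrametrics, commutes with scaling and runs in polynomial time. See Theorem \ref{Th: stable 2}.
\item It is Hartigan consistent, in every dimension $q$, for every uniformly continuous density with a finite moment of some positive order. For $\beta$-H\"older densities, $\beta\le 1$, its error is $O\big((\log^2n/n)^{\beta/(2\beta+q)}\big)$. This is the minimax rate up to logarithms, although the method is given neither $\beta$ nor $q$. See Theorem \ref{Th: main} and Corollary \ref{Cor: rate}.
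\item It still recovers the tree if an adversary duplicates points at will and alters all distances by $o(n^{-1/q})$. Up to a factor $\log^{1/q}n$, no procedure tolerates more. See Corollary \ref{Cor: robust} and Remark \ref{Rem: optimal}.
\end{itemize}
To our knowledge, no Gromov--Hausdorff Lipschitz method was known to be consistent in any dimension $q\geq2$.

The usual treatment of chaining has to be reversed. A stable method that only postpones the merges of $SL$ is never consistent for $q\geq 2$. See Theorem \ref{Th: obstruction}. Our methods instead complete each cluster before the chain appears. The simplest version is \textit{$\alpha$-absorbing single linkage}, $ASL(\alpha)$, in which a long block absorbs the points around it. It is consistent for $q\geq2$, and no $L$-Lipschitz method keeps two clusters apart asymptotically more than $L$ times as long as it does. See Theorem \ref{Th: consistent} and Remark \ref{Rem: heights}.

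Several ingredients come from earlier work. The use of percolation to analyse $SL$ is due to \cite{H} and \cite{P1}. Small blocks are attached to big ones in $SL^*(\alpha)$ and in Stuetzle's runt pruning \cite{S}. Enlarging a ball until a test becomes significant is in the spirit of Lepski's method \cite{L}, and close to the classification rule of \cite{BDFM}. The penalty that makes our test stable is modelled on McShane's extension formula \cite{Mc}.

The paper is organized as follows.

Section \ref{Section: background} fixes the notions of stability and consistency. Section \ref{Section: stable} shows what stability forbids.

Sections \ref{Section: ASL} and \ref{Section: ASL*} define the two methods and prove their stability. No probability is used there.

Sections \ref{Section: consistency} and \ref{Section: consistency 2} prove their consistency. The second, which contains the main theorem, does not use percolation theory. Section \ref{Section: Discussion} comments on the scope of the results.

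\section{Background and notation}\label{Section: background}

We identify a dendrogram on $X$ with its ultrametric $u$, so that the blocks at time $t$ are the classes of the relation $u\leq t$. See \cite{CM}. Thus, a $HC$ method assigns to every finite metric space $(X,d)$ an ultrametric $u=u_X$ on $X$. It is \textbf{faithful} if $u=d$ whenever $d$ is an ultrametric.

Balls $B(x,R)$ are closed, and empty if $R<0$. A $t$-\emph{chain} is a finite sequence whose consecutive points are at distance at most $t$. The $t$-\emph{components} are the classes of points joined by $t$-chains. If $w\geq0$ is a symmetric function on $X\times X$ vanishing exactly on the diagonal, then
\[[w](x,y):=\min_{x=x_0,\dots,x_j=y}\ \max_i\, w(x_{i-1},x_i)\]
is an ultrametric. Single linkage is $u_{SL}=[d]$. We write
\[D:=\operatorname{diam}X,\qquad \Delta(x,y):=d(x,y)-u_{SL}(x,y),\qquad \Delta_X:=\max_{x,y}\Delta(x,y).\]

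A \emph{correspondence} is a set $\tau\subset X\times Y$ which projects onto both factors. If $(x,x')\in\tau$, we call $x$ and $x'$ \emph{partners}. The \emph{distortion} $\operatorname{dis}\tau$ is the maximum of $|d_X(x,y)-d_Y(x',y')|$ over $(x,x'),(y,y')\in\tau$.

\begin{definition}
A $HC$ method is \textbf{$L$-stable} if, for every correspondence $\tau$ between finite metric spaces and all $(x,x'),(y,y')\in\tau$,
\[|u_X(x,y)-u_Y(x',y')|\leq L\operatorname{dis}\tau.\]
It is \textbf{stable} if it is $L$-stable for some $L$.
\end{definition}

An $L$-stable method commutes with isometries. Since $d_{GH}=\frac12\min_\tau\operatorname{dis}\tau$, it also satisfies $d_{GH}((X,u_X),(Y,u_Y))\leq L\,d_{GH}(X,Y)$.

\begin{remark}\label{Rem: minimax}
If $|w_X(x,y)-w_Y(x',y')|\leq\varepsilon$ for all $(x,x'),(y,y')\in\tau$, then the same holds for $[w_X]$ and $[w_Y]$: replace each point of an optimal sequence by a partner. In particular, along $\tau$, the quantities $u_{SL}$ and $D$ change by at most $\operatorname{dis}\tau$, and $\Delta$ and $\Delta_X$ by at most $2\operatorname{dis}\tau$.
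\end{remark}

A probability density $f$ on $\br^q$ is \textbf{regular} if it is uniformly continuous and $\int|x|^pf<\infty$ for some $p>0$. It is then bounded and tends to $0$ at infinity. Let $\omega(r):=\sup_{|x-y|\leq r}|f(x)-f(y)|$. The cluster tree is encoded by the \emph{merge heights}
\[m_f(x,y):=\sup\{\min_\Gamma f \ :\ \Gamma \mbox{ is a path from $x$ to $y$}\}.\]
Let $X_n$ be a set of $n$ independent points with density $f$, with the Euclidean metric.

A method is \textbf{Hartigan consistent} for $f$ if, for every $\lambda>0$ and any two components $A\neq A'$ of $\{f\geq\lambda\}$, with probability tending to $1$ the smallest blocks containing $A\cap X_n$ and $A'\cap X_n$ are disjoint (or one of these sets is empty). We shall prove a stronger property. It is a variant of the merge distortion of \cite{EBW}, with the heights read from the dendrogram itself.

\begin{definition}
Given $\kappa>0$ and an ultrametric $u$ on $X_n$, let $\hat m(x,y):=\kappa/(n\,u(x,y)^q)$. We say that $u$ is \textbf{$(\eta,r)$-accurate} with constant $\kappa$ if, for all $x\neq y$ in $X_n$,
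\begin{itemize}
\item[i)] $\hat m(x,y)\geq m_f(x,y)-\eta$,
\item[ii)] $\hat m(x,y)\leq m_f(x,y)+\eta$ whenever $|x-y|\geq r$.
\end{itemize}
\end{definition}

The restriction in $ii)$ is needed because a stable method merges very close points very early. See Proposition \ref{Prop: below}.

\begin{prop}\label{Prop: Hartigan}
Let $f$ be regular and $\kappa$ fixed. Suppose that, for all $\eta,r>0$, the output of a method on $X_n$ is $(\eta,r)$-accurate with probability tending to $1$. Then the method is Hartigan consistent for $f$.
\end{prop}

\begin{proof}
Let $A\neq A'$ be components of $\{f\geq\lambda\}$. Connected open sets are path connected, so $m_f\geq\lambda$ on $A\times A$ and on $A'\times A'$. A nested intersection of compact connected sets is connected, so $A$ and $A'$ lie in different components of $\{f\geq\lambda'\}$ for some $\lambda'<\lambda$. Thus, $m_f\leq\lambda'$ on $A\times A'$. Take $\eta<(\lambda-\lambda')/2$ and $r=\operatorname{dist}(A,A')>0$. Then every $u$-distance within $A\cap X_n$ or within $A'\cap X_n$ is smaller than every $u$-distance between them.
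\end{proof}

\textbf{Notation}: $v$ is the volume of the unit ball of $\br^q$, and $c,C$ are positive constants, independent of $n$, which may change from line to line. A Poisson process of intensity $nf$ has exactly $n$ points with probability at least $cn^{-1/2}$, and conditionally on this it is distributed as $X_n$. Hence, the probability of an event for $X_n$ is at most $C\sqrt n$ times its probability for the Poisson process.

\section{Stable hierarchical clustering methods}\label{Section: stable}

\begin{prop}\label{Prop: below}
An $L$-stable method satisfies $u\leq L\,u_{SL}$. If it is faithful and $L=1$, then $u=u_{SL}$.
\end{prop}

\begin{proof}
The diagonal of $X\times X$ together with one pair $(x,y)$ is a correspondence of distortion $d(x,y)$. Using the pairs $(x,x)$ and $(x,y)$, we get $u(x,y)\leq L\,d(x,y)$. Therefore, $u=[u]\leq L[d]$.

Let $U=u_{SL}+D$ off the diagonal. This is an ultrametric and $0\leq U-d\leq D$. A faithful $1$-stable method thus has $u\geq U-D=u_{SL}$ off the diagonal.
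\end{proof}

Let $q\geq2$, and let $P_\mu$ be a Poisson process of constant intensity $\mu$ in $\br^q$. Let $\lambda_c\in(0,\infty)$ be the critical intensity for the existence of an infinite $1$-component. We use two known facts. See \cite[Section 10.1]{P2} for the first, and \cite{PP} or \cite[Proposition 10.13]{P2} for the second. In both, $c=c(\mu,q)>0$ and $s$ is large enough.

\begin{itemize}
\item[(F1)] If $\mu<\lambda_c$, the $1$-component of $0$ in $P_\mu\cup\{0\}$ has diameter at least $s$ with probability at most $e^{-cs}$.
\item[(F2)] If $\mu>\lambda_c$, then with probability at least $1-e^{-cs}$ the set $P_\mu\cap[0,s]^q$ has a $1$-component of diameter at least $s/2$, and no other of diameter at least $s/6$.
\end{itemize}

\begin{lemma}\label{Lemma: percolation}
Let $q\geq2$, $f$ regular and $0<\lambda^-<\lambda<\lambda^+$. Let $t=(\lambda_c/n\lambda)^{1/q}$ and $\rho=t\log^{3/2}n$. There are $C,r_0>0$ such that, with probability tending to $1$:
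\begin{itemize}
\item[a)] every $t$-chain in $X_n\cap\{f\leq\lambda^-\}$ has diameter at most $Ct\log n$;
\item[b)] for every path $\Gamma$ in $\{f\geq\lambda^+\}$, some $t$-component of $X_n$ has diameter at least $r_0$ and comes within $\sqrt q\rho$ of every point of $\Gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\lambda'=(\lambda+\lambda^+)/2$, and choose $\xi>0$ with $(1+\xi)\lambda^-<\lambda<(1-\xi)\lambda'$. We may couple $X_n$ with Poisson processes $P^\pm$ of intensities $(1\pm\xi)nf$ so that $P^-\subset X_n\subset P^+$ with probability tending to $1$.

On $\{f\leq\lambda^-\}$, the process $P^+$ is contained in a homogeneous one which, after scaling by $1/t$, is subcritical. By (F1) and Mecke's formula, the expected number of points of $P^+$ in chains violating $a)$ is at most $2n\cdot n^{-cC}$. This tends to $0$ if $C$ is large.

On $\{f\geq\lambda'\}$, the process $P^-$ contains a homogeneous one, $P$, which after scaling is supercritical. Tile $\br^q$ by cubes $Q$ of side $\rho$. Consider the $O(n)$ cubes whose concentric triple $3Q$ lies in $\{f\geq\lambda'\}$. By (F2), with probability tending to $1$, for all of them $P\cap Q$ has a $t$-component $G_Q$ of diameter at least $\rho/2$, and $P\cap3Q$ has only one such component. If two of these cubes $Q,Q'$ touch, then $G_Q$ and $G_{Q'}$ lie in one $t$-component of $X_n$. Choose $r_0$ with $\omega(2r_0)\leq\lambda^+-\lambda'$. For large $n$, all the cubes meeting the $r_0$-neighbourhood of $\Gamma$ are among those considered. This gives $b)$.
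\end{proof}

Hartigan's argument against $SL$ now extends to a whole class of methods.

\begin{theorem}\label{Th: obstruction}
Let $q\geq2$ and $f$ regular. Let $A\neq A'$ be components of some $\{f\geq\lambda\}$, with interior points $a,a'$, and let $0<\mu<m_f(a,a')$. For any $L$-stable method, with probability tending to $1$ there are $x\in A\cap X_n$ and $y\in A'\cap X_n$ such that
\begin{equation}\label{Eq: height}
u(x,y)\leq L\,(\lambda_c/n\mu)^{1/q}.
\end{equation}
If, in addition, the method satisfies $u\geq c_0u_{SL}$ for a constant $c_0>0$, then it is not Hartigan consistent for $f$.
\end{theorem}

\begin{proof}
Let $t=(\lambda_c/n\mu)^{1/q}$. By Lemma \ref{Lemma: percolation} $b)$, one $t$-component meets both $A$ and $A'$. Proposition \ref{Prop: below} gives (\ref{Eq: height}).

The set $A$ contains $cn$ disjoint balls of radius $(1+L/c_0)t$. For a Poisson process of intensity $nf$, each of them contains exactly one point, lying within $t$ of its centre, with probability at least $c$. These events are independent. Hence, with probability at least $1-C\sqrt ne^{-cn}$, some point of $A\cap X_n$ is at distance greater than $Lt/c_0$ from the rest of $X_n$. This point is still a singleton at time $Lt$. Therefore, the smallest block containing $A\cap X_n$ also contains $y$.
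\end{proof}

\begin{remark}
The inequality $u\geq u_{SL}$ says that the blocks at time $t$ are $t$-connected. It holds for average and complete linkage, for $SL(\alpha)$ and $SL^*(\alpha)$, and for any method obtained from $SL$ by forbidding some merges. By Proposition \ref{Prop: below}, it also holds for faithful $1$-stable methods. Thus, the constant $1+1/\alpha$ below cannot be replaced by $1$.
\end{remark}

\section{$\alpha$-absorbing single linkage: $ASL(\alpha)$}\label{Section: ASL}

Fix $\alpha\geq1$. In both methods, an edge of length $s$ may be used before time $s$, but never before time
\[\varphi(s)=\varphi_X(s):=\frac{s}{8\alpha\,(1+\log(D/s))^2}\quad (0<s\leq D),\qquad \varphi(0):=0.\]
The function $\varphi$ is increasing and $\varphi(s)\leq s$. With $\ell=1+\log(D/s)\geq1$, the partial derivatives of $s\ell^{-2}$ in $s$ and $D$ are $\ell^{-2}+2\ell^{-3}$ and $-2s/(D\ell^3)$. The region $0\leq s\leq D$ is convex, so
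\begin{equation}\label{Eq: phi}
|\varphi_X(s)-\varphi_Y(s')|\leq\frac{3|s-s'|+2|\operatorname{diam}X-\operatorname{diam}Y|}{8\alpha}.
\end{equation}

\begin{definition}
The output of $ASL(\alpha)$ is $u_\alpha:=[w]$, where $w(x,y):=\min\{w_0(x,y),w_0(y,x)\}$ and
\[w_0(x,y):=\min_{z\in X}\ \max\big\{u_{SL}(x,z),\ \varphi(d(x,y)),\ d(x,y)-\varphi(\Delta(x,z))\big\}.\]
\end{definition}

The first term places $z$ in the same $SL$ block as $x$. If this block is long, then $\Delta(x,z)$ can be large, and the third term lets $x$ absorb $y$ early. The second term limits the range of the absorption.

\begin{example}
Let $X=\{-h,0,1,\dots,j\}\subset\br$ with $h>1$. Single linkage attaches $-h$ to the other points at time $h$. If $j$ is large, then $\varphi(h)\leq1$ and $\varphi(j-1)\geq h$. Taking $x=0$ and $z=j$, we see that $ASL(\alpha)$ attaches it at time $1$.
\end{example}

\begin{theorem}\label{Th: stable 1}
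$ASL(\alpha)$ is $(1+1/\alpha)$-stable and faithful, commutes with scaling and satisfies $u_\alpha\leq u_{SL}$. On $n$ points it takes $O(n^3)$ real operations.
\end{theorem}

\begin{proof}
Taking $z=x$ shows that $\varphi(d)\leq w\leq d$. If $d$ is an ultrametric, then $\Delta=0$ and $w=d$. Consider a correspondence of distortion $\varepsilon$, and replace $x,y,z$ by partners. By Remark \ref{Rem: minimax} and (\ref{Eq: phi}), the three terms change by at most $\varepsilon$, $5\varepsilon/(8\alpha)$ and $\varepsilon+\varepsilon/\alpha$. Stability follows from Remark \ref{Rem: minimax}. The other claims are clear from the formula.
\end{proof}

\section{A stable test for density: $ASL^*(\alpha)$}\label{Section: ASL*}

To reach the optimal rate we use a statistical test. Regard the data as sparse near $x$, at scale $t$, if more than half of the points near $x$ have no neighbour within $5t$. This criterion does not mention the dimension. To decide it, enlarge a ball around $x$ until one of the two answers has a significant majority. To make the test stable, we also run it after blurring the space at each resolution $\delta$, and charge a penalty $\delta$.

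Let $0\leq2a\leq b$. A point $y\in X$ is \emph{$(a,b)$-isolated} if no $z\in X$ satisfies $a<d(y,z)\leq b$. The $a$-component of such a point is $B(y,a)$. Two such points in different $a$-components are more than $b$ apart. Let $M(x,R,a,b)$ be the number of $a$-components of $X$ which contain an $(a,b)$-isolated point lying in $B(x,R)$. In particular, $M(x,R,0,0)$ is the number of points of $X$ in $B(x,R)$.

Given $x\in X$ and $0\leq\delta<t$, let
\begin{align*}
I(R)&:=M(x,R+\delta,\delta,5t-\delta),\\
N(R)&:=\#\{\delta\mbox{-components of $X$ meeting }B(x,R-\delta)\},\\
Z(R)&:=\sqrt{2I(R)}-\sqrt{N(R)}.
\end{align*}

\begin{definition}\label{Def: sparse}
The point $x$ is \textbf{$(t,\delta)$-sparse} if there are an integer $k\geq1$ and a radius $R\geq0$ such that
\begin{itemize}
\item[i)] $D-\delta\leq2^kt\leq2(D+\delta)$,
\item[ii)] $I(k^5t)\geq k^2$,
\item[iii)] $Z(R)\geq k$, and $Z(R')>-k$ for all $0\leq R'\leq R$.
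\end{itemize}
\end{definition}

Condition $iii)$ is the test. Condition $i)$ provides its threshold $k$, a substitute for $\log\#X$, which a stable method cannot use. Condition $ii)$ discards the scales at which almost nothing near $x$ is isolated.

\begin{definition}
Let $\sigma(x,y)$ be the supremum of $t-\delta$ over the pairs $0\leq\delta<t$ such that $2t-\delta\leq d(x,y)$ and at least one of $x,y$ is $(t,\delta)$-sparse. Let $\sigma(x,y)=0$ if there is no such pair. The output of $ASL^*(\alpha)$ is $u^*_\alpha:=[w^*]$, where
\[w^*(x,y):=\max\Big\{\sigma(x,y),\ \varphi(d(x,y)),\ d(x,y)-\frac{\Delta_X}{2\alpha}\Big\}.\]
\end{definition}

\begin{lemma}\label{Lemma: transfer}
Let $\tau\subset X\times Y$ be a correspondence of distortion $\varepsilon$, and let $(x,x')\in\tau$. If $x$ is $(t,\delta)$-sparse and $\delta':=\delta+\varepsilon<t$, then $x'$ is $(t,\delta')$-sparse.
\end{lemma}

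\begin{proof}
Let $I',N'$ be the counts for $x'$ and $(t,\delta')$. Choose a $(\delta,5t-\delta)$-isolated point of $B(x,R+\delta)$ in each component counted by $I(R)$, and a partner for each. The partners lie in $B(x',R+\delta')$ and are $(\delta',5t-\delta')$-isolated. They are more than $5t-\delta'>\delta'$ apart, so they lie in different $\delta'$-components. Thus, $I'\geq I$.

Choose a point of $B(x',R-\delta')$ in each component counted by $N'(R)$, and a partner for each. The partners lie in $B(x,R-\delta)$. They lie in different $\delta$-components, because a $\delta$-chain in $X$ gives a $\delta'$-chain in $Y$. Thus, $N'\leq N$.

Hence, $ii)$ and $iii)$ hold for $x'$ with the same $k$ and $R$. So does $i)$, since the diameters differ by at most $\varepsilon$.
\end{proof}

\begin{theorem}\label{Th: stable 2}
$ASL^*(\alpha)$ is $(1+1/\alpha)$-stable and faithful, commutes with scaling and satisfies $u^*_\alpha\leq u_{SL}$. On $n$ points it takes $n^{O(1)}$ real operations.
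\end{theorem}

\begin{proof}
Since $\sigma\leq d/2$, we have $\varphi(d)\leq w^*\leq d$. If $d$ is an ultrametric, then $\Delta_X=0$ and $w^*=d$. All the definitions are homogeneous.

Let $x',y'$ be partners of $x,y$ under a correspondence of distortion $\varepsilon$. Suppose that $(t,\delta)$ is admissible for $\sigma(x,y)$ and $t-\delta>\varepsilon$. By Lemma \ref{Lemma: transfer}, $(t,\delta+\varepsilon)$ is admissible for $\sigma(x',y')$. Hence, $\sigma(x',y')\geq\sigma(x,y)-\varepsilon$, and by symmetry $\sigma$ changes by at most $\varepsilon$. The other two terms of $w^*$ change by at most $5\varepsilon/(8\alpha)$ and $\varepsilon+\varepsilon/\alpha$. Remark \ref{Rem: minimax} gives stability.

It remains to compute $\sigma$. Condition $ii)$ forces $k\leq\sqrt n$. The step functions $I$ and $N$ can only jump at the radii $d(x,z)-\delta$ and $d(x,z)+\delta$. So, for each $k$, the admissibility of $(t,\delta)$ is determined by the explicit linear constraints, by comparing $\delta$, $5t-\delta$ and $k^5t+\delta$ with the distances, and by comparing $2\delta$ with their differences. The admissible set is therefore a bounded union of cells of an arrangement of $n^{O(1)}$ lines in the plane. Test one point of each cell, and maximize $t-\delta$ over the vertices of the admissible cells.
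\end{proof}

\section{Consistency properties of $ASL(\alpha)$}\label{Section: consistency}

Suppose that $f\leq H$ and $\int|x|^pf\leq H$. Then $\Pr(D\leq c)\leq(Hvc^q)^{n-1}$. Together with Markov's inequality, this shows that with probability at least $1-Cn^{-2}$,
\begin{equation}\label{Eq: D}
D\geq c\qquad\mbox{and}\qquad X_n\subset B(0,n^{3/p}).
\end{equation}
On this event, for any fixed $\zeta>0$ and large $n$,
\begin{equation}\label{Eq: phi sample}
\varphi(s)\geq\frac{cs}{\log^2n}\ \mbox{ if }n^{-2}\leq s\leq D,\qquad \varphi(s)\leq\frac{Cs}{\log^2n}\ \mbox{ if }s\leq n^{-\zeta}.
\end{equation}

\begin{theorem}\label{Th: consistent}
Let $q\geq2$, $f$ regular and $\eta,r>0$. With probability tending to $1$, $u_\alpha$ is $(\eta,r)$-accurate with constant $\lambda_c$. In particular, $ASL(\alpha)$ is Hartigan consistent for $f$.
\end{theorem}

\begin{proof}
Let $\xi=\eta/4$. Fix $\lambda>0$ and let $t=(\lambda_c/n\lambda)^{1/q}$, so that $u_\alpha\leq t$ means $\hat m\geq\lambda$. We show that, with probability tending to $1$, for all $x,y\in X_n$:
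\begin{itemize}
\item[1)] if $m_f(x,y)>\lambda+\xi$, then $u_\alpha(x,y)\leq t$;
\item[2)] if $|x-y|\geq r$ and $u_\alpha(x,y)\leq t$, then $m_f(x,y)\geq\lambda-3\xi$.
\end{itemize}
The theorem follows by applying this to the multiples $\lambda$ of $\xi$ up to $H+4\xi$.

For $1)$, Lemma \ref{Lemma: percolation} $b)$ gives a $t$-component $G$ of diameter at least $r_0$, and points $a,b\in G$ within $\sqrt q\rho$ of $x,y$ respectively. Some $z\in G$ has $\Delta(a,z)\geq r_0/2-t$. By (\ref{Eq: phi sample}), for large $n$,
\[\varphi(\Delta(a,z))\geq c/\log^2n\geq d(a,x),\qquad \varphi(d(a,x))\leq Ct/\log^{1/2}n\leq t.\]
Hence, $w(a,x)\leq t$, and likewise $w(b,y)\leq t$. Also, $u_\alpha(a,b)\leq u_{SL}(a,b)\leq t$.

For $2)$, we may assume $\lambda>3\xi$. Take a sequence from $x$ to $y$ with $w\leq t$ at each step. By (\ref{Eq: phi sample}), the steps have length at most $Ct\log^2n$, which tends to $0$. If $f\geq\lambda-2\xi$ at all its points, the polygonal path through them proves $2)$.

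Otherwise, $f(a)<\lambda-2\xi$ at some point $a$ of the sequence. Fix $0<r_1\leq r/4$ with $\omega(2r_1)\leq\xi$, so that $f\leq\lambda-\xi$ on $B(a,2r_1)$. Let $t'=(\lambda_c/n(\lambda-\xi/2))^{1/q}$. The ratio $t'/t$ is a constant greater than $1$. By Lemma \ref{Lemma: percolation} $a)$, every $t'$-component meeting $B(a,r_1)$ has diameter at most $Ct\log n$. So, if $b\in B(a,r_1)$ and $u_{SL}(b,z)\leq t$, then $\varphi(\Delta(b,z))\leq Ct/\log n$. By the definition of $w$, every step inside $B(a,r_1)$ has length at most $t+Ct/\log n\leq t'$. The sequence leaves this ball, since $|x-y|\geq r$. Hence, it contains a $t'$-chain through $a$ of diameter at least $r_1/2$, which is a contradiction.
\end{proof}

\begin{remark}\label{Rem: heights}
For $A,A'$ as in Theorem \ref{Th: obstruction}, $ASL(\alpha)$ keeps $A\cap X_n$ apart from $A'\cap X_n$ until time $(1+o(1))(\lambda_c/n\,m_f(a,a'))^{1/q}$, in probability. By (\ref{Eq: height}), an $L$-stable method can improve on this by at most the factor $L$.
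\end{remark}

\section{Consistency properties of $ASL^*(\alpha)$}\label{Section: consistency 2}

\begin{theorem}\label{Th: main}
Given $q\geq1$, $\alpha\geq1$, $p,H>0$ and $0<\gamma<1$, there are $C_0$ and $n_0$ with the following property. Let $f$ be a regular density on $\br^q$ with $f\leq H$ and $\int|x|^pf\leq H$. Let $n\geq n_0$, let $r>0$ satisfy $n^{\gamma-1}\leq r^q\leq1$, and let
\[\eta:=\omega(r)+\frac{\log n}{\sqrt{nr^q}}.\]
Then, with probability at least $1-1/n$, the ultrametric $u^*_\alpha$ on $X_n$ is $(C_0\eta,r)$-accurate with constant $\kappa=(\log2)/(5^qv)$.
\end{theorem}

The method does not depend on $r$, so we are free to choose the best one. In this section, the constants depend only on $q,\alpha,p,H,\gamma$, and $n$ is large. Let $\nu$ be the measure with density $nf$. We allow any centre $x\in\br^q$ in the definition of $M$, and compare $M$ with
\[\bar M(x,R,a,b):=\int_{B(x,R)}\exp\big(-\nu\{z:a<|z-y|\leq b\}\big)\,d\nu(y).\]

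\begin{lemma}\label{Lemma: concentration}
With probability at least $1-Cn^{-2}$, the sample satisfies (\ref{Eq: D}) and, for all $x\in\br^q$, $R\leq1$ and $0\leq b\leq1$,
\begin{align*}
\big|\sqrt M-\sqrt{\bar M}\big|&\leq C\sqrt{\log n} &&\mbox{if } a=0,\\
\sqrt M-\sqrt{\bar M}&\leq C\sqrt{\log n} &&\mbox{if } a>0 \mbox{ and } b\geq\max\{4a,n^{-2}\}.
\end{align*}
\end{lemma}

\begin{proof}
First fix $x$, $R$ and $0\leq2a\leq b$, and replace $X_n$ by a Poisson process of intensity $\nu$. By Mecke's formula, $\mathbb EM\leq\bar M$, with equality if $a=0$.

If $b=0$, then $M$ is a Poisson variable. If $b>0$, tile $\br^q$ by cubes of side $b$. Assign each counted component to the cube containing its lexicographically first $(a,b)$-isolated point in $B(x,R)$. These points are more than $b$ apart, so each cube receives at most $C$ components. The number it receives depends only on the process within distance $2b$ of it. Group the cubes by their indices modulo $6$. Then $M$ is a sum of $6^q$ terms, each of which is a sum of independent variables with values in $[0,C]$. In both cases Bernstein's inequality gives, for any fixed $K$, with probability at least $1-n^{-K}$,
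\[|M-\mathbb EM|\leq C_K\big(\sqrt{\mathbb EM\log n}+\log n\big).\]
This implies $|\sqrt M-\sqrt{\mathbb EM}|\leq C'_K\sqrt{\log n}$. Passing to $X_n$ multiplies the probability of failure by at most $C\sqrt n$.

Taking $K$ large, we obtain the required inequalities simultaneously for all parameters in the grid of mesh $n^{-3}$ with $|x|\leq n^{3/p}+2$, $0\leq R\leq2$ and $0\leq 2a\leq b\leq2$. As long as $2a\leq b$, the count $M$ does not decrease when the ball or $a$ grows, or when $b$ shrinks. Thus, for parameters as in the statement with $|x|\leq n^{3/p}+1$, it is bounded above by its value at grid parameters within $Cn^{-3}$. If $a=0$, it is bounded below in the same way, keeping $a=0$. The rounding changes $\bar M$ by at most $Cn^2\cdot n^{-3}$.

Finally, if $|x|>n^{3/p}+1$, then $M=0$ by (\ref{Eq: D}), and $\bar M\leq Hn^{-2}$.
\end{proof}

From now on we work on the event of Lemma \ref{Lemma: concentration}. For $\eta\leq\lambda\leq\log n$, define $t_\lambda$ by
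\[n\lambda v(5t_\lambda)^q=\log2.\]
Thus, $u^*_\alpha\leq t_\lambda$ means $\hat m\geq\lambda$. We have $n^{-1/2}\leq\eta\leq H+1$ and $n\eta r^q\geq n^{\gamma/2}$. Therefore,
\begin{equation}\label{Eq: scales}
n^{-2}\leq t_\lambda\leq Crn^{-\gamma/(2q)}.
\end{equation}
In particular, $t_\lambda$ times any fixed power of $\log n$ is $o(r)$. If $t_\lambda\leq t\leq t_\lambda\log^2n$, then (\ref{Eq: D}) and condition $i)$ of Definition \ref{Def: sparse} force
\begin{equation}\label{Eq: k}
c\log n\leq k\leq C\log n.
\end{equation}
Given $x,t,\delta$, we write
\[\bar I(R):=\bar M(x,R+\delta,\delta,5t-\delta),\qquad \bar N(R):=\bar M(x,R-\delta,0,\delta).\]
A $(0,\delta)$-isolated point is a $\delta$-component by itself. Hence, $N(R)\geq M(x,R-\delta,0,\delta)$, with equality if $\delta=0$. In the next two lemmas, $C_1\geq8$ is a sufficiently large constant, on which $c$ and $C$ do not depend.

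\begin{lemma}\label{Lemma: dense}
Let $\eta\leq\lambda\leq\log n$ and $x\in X_n$ with $f(x)\geq\lambda+C_1\eta$. If $\delta\geq0$ and $t_\lambda+\delta\leq t\leq t_\lambda\log^2n$, then $x$ is not $(t,\delta)$-sparse.
\end{lemma}

\begin{proof}
Suppose it is, with threshold $k$. Let $\mu=f(x)-\eta$, so that $\mu\leq f\leq2\mu$ on $B(x,r)$. Put
\[\theta=\frac{\mu-\lambda}{\mu},\qquad E=n\mu v\big((5t-\delta)^q-\delta^q\big),\qquad F=n\mu v\delta^q.\]
For $R\leq r/2$ we have
\begin{equation}\label{Eq: means}
\bar I(R)\leq e^{-E}\nu(B(x,R+\delta)),\qquad \bar N(R)\geq e^{-2F}\nu(B(x,R-\delta)).
\end{equation}
Since $5t-\delta\geq(5t_\lambda+\frac12\delta)+\frac72\delta$,
\[(5t-\delta)^q\geq(5t_\lambda)^q\Big(1+\frac{\delta}{10t_\lambda}\Big)+\frac72\delta^q.\]
Using $\mu/\lambda\geq1+\theta$ and $t_\lambda\le t$, we obtain
\begin{equation}\label{Eq: gap}
E-2F\geq(1+\theta)\log2+\frac{\delta}{20t}+\frac F2.
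\end{equation}
For $2t\leq R\leq r/2$, the ratio $\nu(B(x,R+\delta))/\nu(B(x,R-\delta))$ is at most $1+C\delta/R$. This is at most $e^{\delta/(20t)}$ if $R\geq C_2t$, for a suitable $C_2=C_2(q)\geq 2$. Then (\ref{Eq: means}) and (\ref{Eq: gap}) give $2\bar I(R)\leq2^{-\theta}e^{-F/2}\bar N(R)$. By Lemma \ref{Lemma: concentration},
\begin{equation}\label{Eq: Z upper}
Z(R)\leq-\big(1-2^{-\theta/2}e^{-F/4}\big)\sqrt{\bar N(R)}+C\sqrt{\log n},\qquad C_2t\leq R\leq r/2.
\end{equation}
For $R<C_2t$ we have $I(R)\leq C$, because the isolated points representing different components are more than $4t$ apart. So, by (\ref{Eq: k}), $Z<k$ on all of $[0,r/2]$. Condition $iii)$ then requires $Z(r/2)>-k$. We show that this fails.

Suppose $F\leq1$. Then $\bar N(r/2)\geq cn\mu r^q$. As $\mu\leq H$,
\[\theta\sqrt{\bar N(r/2)}\geq c\,\frac{\mu-\lambda}{\sqrt\mu}\sqrt{nr^q}\geq c(C_1-1)\log n.\]
Since $1-2^{-\theta/2}\geq\theta/4$, (\ref{Eq: Z upper}) and (\ref{Eq: k}) give $Z(r/2)\leq-k$ if $C_1$ is large.

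Suppose $F>1$. Condition $ii)$ and Lemma \ref{Lemma: concentration} give $\bar I(k^5t)\geq1$. By (\ref{Eq: means}),
\[e^E\leq Ck^{5q}n\mu t^q\leq Ck^{5q}E\leq Ck^{5q}e^{E/2}.\]
Hence, $e^{2F}\leq e^E\leq Ck^{10q}$, and $\bar N(r/2)\geq ck^{-10q}n\eta r^q\geq n^{\gamma/3}$. The factor in parentheses in (\ref{Eq: Z upper}) is at least $1-e^{-1/4}$. Again, $Z(r/2)\leq-k$.
\end{proof}

\begin{lemma}\label{Lemma: sparse}
Let $\eta\leq\lambda\leq\log n$, $t=t_\lambda$, and let $k$ be an integer with $D\leq2^kt\leq2D$. Let $x\in X_n$ with $f(x)\leq\lambda-C_1\eta$. If $B(x,k^5t)$ contains at least $k^{5/2}$ sample points, then $x$ is $(t,0)$-sparse.
\end{lemma}

\begin{proof}
Let $\mu=f(x)+\eta$ and $\theta=1-\mu/\lambda$, so that $(C_1-1)\eta/\lambda\leq\theta<1$. On $B(x,r)$ we have $\mu-2\eta\leq f\leq\mu$. Take $\delta=0$ and $R\leq r/2$. Then $\bar N(R)=\nu(B(x,R))$ and
\[2\bar I(R)\geq2e^{-n\mu v(5t)^q}\bar N(R)=2^\theta\bar N(R).\]
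Since $2^{\theta/2}\geq1+\theta/4$, Lemma \ref{Lemma: concentration} gives
\begin{equation}\label{Eq: Z lower}
Z(R)\geq\frac\theta4\sqrt{\bar N(R)}-C\sqrt{\log n}>-k,\qquad 0\leq R\leq r/2.
\end{equation}
In particular, $\sqrt{2I(k^5t)}\geq k^{5/4}-k$, which implies $ii)$. For $iii)$, it remains to see that $Z(r/2)\geq k$.

By the hypothesis and Lemma \ref{Lemma: concentration}, $\bar N(r/2)\geq\bar N(k^5t)\geq k^{5/2}/2$. If $\theta\geq1/2$, this and (\ref{Eq: Z lower}) suffice. If $\theta<1/2$, then $f\geq\mu-2\eta\geq\lambda/4$ on $B(x,r)$, because $\lambda\geq C_1\eta\geq8\eta$. Hence, $\lambda\leq4H$ and
\[\theta\sqrt{\bar N(r/2)}\geq c\,\frac{(C_1-1)\eta}{\lambda}\sqrt{n\lambda r^q}\geq c(C_1-1)\log n.\]
If $C_1$ is large, (\ref{Eq: Z lower}) and (\ref{Eq: k}) give $Z(r/2)\geq k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th: main}]
Let $\Lambda$ be the set of multiples of $\eta$ in $[\eta,\log n]$. It has at most $n$ elements. Let $j=\lceil\log^2n\rceil$. For $\lambda\in\Lambda$, the expected number of $2t_\lambda$-chains of $j+1$ distinct sample points in $\{f\leq\lambda\}$ is at most
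\[n\big(n\lambda v(2t_\lambda)^q\big)^j\leq n2^{-j}.\]
So, with probability at least $1-1/n$, the event of Lemma \ref{Lemma: concentration} holds and there is no such chain for any $\lambda\in\Lambda$. Assume this, and let $\lambda\in\Lambda$ and $x,y\in X_n$.

\smallskip
\emph{Claim 1. If $m_f(x,y)>\lambda+(C_1+1)\eta$, then $u^*_\alpha(x,y)\leq t_\lambda$.}

There is a path $\Gamma$ from $x$ to $y$ such that $f\geq\lambda+C_1\eta$ on its $r$-neighbourhood. Let $\rho=t_\lambda\log^{3/2}n$. A ball of radius $\rho/3$ centred within $r/2$ of $\Gamma$ has $\nu$-measure at least $c\log^{3/2}n$. By Lemma \ref{Lemma: concentration}, it contains a sample point. Hence, there is a $\rho$-chain from $x$ to $y$ in the $r$-neighbourhood of $\Gamma$. Following a segment instead of $\Gamma$, we also get a $\rho$-chain from $x$ to a point at distance at least $r/3$. Thus, $\Delta_X\geq r/3-\rho\geq2\alpha\rho$.

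Let $a,b$ be consecutive in the chain from $x$ to $y$. Then $d(a,b)-\Delta_X/(2\alpha)\leq0$, and $\varphi(d(a,b))\leq t_\lambda$ by (\ref{Eq: phi sample}). Any pair $(t,\delta)$ admissible for $\sigma(a,b)$ has $t<2t-\delta\leq\rho$, so $t-\delta<t_\lambda$ by Lemma \ref{Lemma: dense}. Therefore, $w^*(a,b)\leq t_\lambda$, and the claim follows.

\smallskip
\emph{Claim 2. If $|x-y|\geq r$ and $u^*_\alpha(x,y)<t_\lambda$, then $m_f(x,y)\geq\lambda-(C_1+2)\eta$.}

Let $t$ and $k$ be as in Lemma \ref{Lemma: sparse}. Take a sequence of distinct points from $x$ to $y$ with $w^*<t$ at each step. By (\ref{Eq: phi sample}), the steps have length at most $Ct\log^2n\leq r$. If $f>\lambda-(C_1+1)\eta$ at all its points, the polygonal path through them proves the claim.

Otherwise, $f(a)\leq\lambda-(C_1+1)\eta$ at some point $a$ of the sequence. Let $b$ be any point of the sequence in $B(a,r)$. Then $f(b)\leq\lambda-C_1\eta$. The sequence leaves $B(b,k^5t)$, so this ball contains at least $k^5/(C\log^2n)\geq k^{5/2}$ of its points. By Lemma \ref{Lemma: sparse}, $b$ is $(t,0)$-sparse. A step at $b$ of length at least $2t$ would have $\sigma\geq t$, so the steps at $b$ are shorter than $2t$.

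One end of the sequence is at distance at least $r/2$ from $a$. Follow the sequence from $a$ towards that end, until the distance to $a$ first reaches $r/2$. This is a $2t$-chain of distinct points in $\{f\leq\lambda\}$. It has at least $r/(4t)$ steps, which exceeds $j$ by (\ref{Eq: scales}). This contradiction proves the claim.

\smallskip
Apply Claim 1 to the largest $\lambda\in\Lambda$ satisfying its hypothesis, if there is one. In either case, $\hat m(x,y)\geq m_f(x,y)-(C_1+2)\eta$. If $|x-y|\geq r$, apply Claim 2 to the least multiple $\lambda$ of $\eta$ greater than $m_f(x,y)+(C_1+2)\eta$. It belongs to $\Lambda$ for large $n$, and we get $\hat m(x,y)\leq\lambda$. The theorem follows with $C_0=C_1+3$.
\end{proof}

\begin{cor}\label{Cor: rate}
$ASL^*(\alpha)$ is Hartigan consistent for every regular density in every dimension. Suppose that $f$ is as in Theorem \ref{Th: main} and $\omega(s)\leq Hs^\beta$ for all $s$, where $0<\beta\leq1$. Let
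\[r_n=\Big(\frac{\log^2n}{n}\Big)^{1/(2\beta+q)}.\]
Then $u^*_\alpha$ is $(Cr_n^\beta,r_n)$-accurate with probability at least $1-1/n$ for $n\geq n_0$, where $C$ and $n_0$ depend only on $q,\alpha,p,H,\beta$.
\end{cor}

\begin{proof}
For the first part, take $r=n^{-1/(2q)}$ and use Proposition \ref{Prop: Hartigan}. For the second, take $r=r_n$ and $\gamma=2\beta/(2\beta+q)$.
\end{proof}

\begin{cor}\label{Cor: robust}
There is $\varepsilon_0>0$ such that the following holds on the event of Theorem \ref{Th: main}. Let $Y$ be any finite metric space, of any cardinality, and let $\tau\subset X_n\times Y$ be a correspondence of distortion at most $\varepsilon n^{-1/q}$, with $\varepsilon\leq\varepsilon_0$. Let $u_Y$ be the output of $ASL^*(\alpha)$ on $Y$. Then the inequalities of $(C(\eta+\varepsilon),r)$-accuracy hold with $\hat m(x,y)=\kappa/(n\,u_Y(x',y')^q)$, for any partners $x',y'$ of $x,y$.
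\end{cor}

\begin{proof}
Let $g(s)=\kappa s^{-q}$. Accuracy compares $n^{1/q}u^*_\alpha(x,y)$ with the numbers $g^{-1}(m_f(x,y)\pm C_0\eta)$. When defined, these are at least some constant $s_0>0$, because $m_f\leq H$ and $\eta\leq H+1$. By Theorem \ref{Th: stable 2}, passing to $Y$ changes $n^{1/q}u^*_\alpha$ by at most $2\varepsilon$. Take $\varepsilon_0=s_0/4$ and use that $g$ is Lipschitz on $[s_0/2,\infty)$.
\end{proof}

\begin{remark}\label{Rem: optimal}
Both corollaries are optimal up to logarithms, among all procedures, stable or not.

For the rate, see \cite{WLR}. In our terms, the usual two-point argument is as follows. Let $f_0$ be constant and positive on a ball. Obtain $f_1$ by adding there a dip and a bump of equal mass, width $h$ and height $ch^\beta$. Their $\chi^2$-divergence is $O(h^{2\beta+q})$. So, if $h$ is a small multiple of $n^{-1/(2\beta+q)}$, the two laws of $X_n$ are within $1/4$ in total variation. With probability tending to $1$, the sample has a point near the bottom of the dip and another in the ball at a distance of order $1$ from it. For this pair, $m_{f_0}-m_{f_1}\geq ch^\beta$. Thus, an error $o(n^{-\beta/(2\beta+q)})$ is impossible.

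For the perturbation, take two densities which agree outside a cube, are bounded below on it, and have different cluster trees. Couple their samples so that they agree outside the cube. With probability tending to $1$, both are $C(\log n/n)^{1/q}$-dense in the cube. A correspondence with distortion of this order then turns one sample into the other.
\end{remark}

\section{Discussion}\label{Section: Discussion}

The loss of stability found in \cite{M1} and \cite{M2} is not a necessary price of sensitivity to density. One fixed method can be almost as stable as single linkage on every input, and almost as accurate as a tuned density estimator on every H\"older density with $\beta\le1$. By Theorem \ref{Th: obstruction}, it has to attach some points much earlier than single linkage does.

Stability does impose a limit. By Proposition \ref{Prop: below}, a sufficiently fine chain inserted on purpose joins two clusters under any stable method. Our results concern the chains produced by sampling. We do not claim the unchaining properties defined in \cite{M1} for fixed configurations.

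The guarantees are asymptotic. We have not optimized the logarithmic factors or the running time, and the sample sizes required by the proofs are very large. It remains open whether a stable method can attain the rate $(\log n/n)^{\beta/(2\beta+q)}$ with no further logarithm, and whether it can profit from smoothness $\beta>1$.

\end{document}
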